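# A SHORT PROOF OF THE ORACLE PROPERTY OF A TWO-STAGE NULL REGION ESTIMATOR, UNDER AMENDED CONDITIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhou, Wang, and Wang (2013) stated an Oracle property for a two-stage spline estimator in functional linear regression. We show by example that their theorem is false under its printed conditions, and we give a short proof of its three conclusions under amended ones. The amendments mostly make explicit what the original argument uses: covariates bounded in $L_1$, a scale for the first-stage design, regular knots, and spline approximation rates. Exact recovery of the null region also requires a penalty that dominates the size of the null group. Asymptotic normality is proved only for second-stage knots that are nonrandom with probability tending to 1. The proof compares the penalized fit with ordinary least squares. It uses no restricted eigenvalue theory, no subgradients, and no preliminary convergence rate for the penalized estimator.

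*Key words and phrases:* B-spline, Dantzig selector, functional linear regression, group SCAD, null region, Oracle property.

## 1. Introduction

Consider scalar responses that depend on curves through the model

$$Y_i=\int_0^T X_i(t)\beta(t)\,dt+e_i,\qquad i=1,\ldots,n, \tag{1.1}$$

with independent $N(0,1)$ errors $e_i$. The set $\mathcal T=\{t:\beta(t)=0\}$ is the null region. An estimator has the Oracle property if it vanishes on $\mathcal T$ with probability tending to 1 and, elsewhere, has the normal limit of a least squares fit that omits the null region.

James, Wang, and Zhu (2009) treated the search for $\mathcal T$ as variable selection, using the Dantzig selector of Candes and Tao (2007). Zhou, Wang, and Wang (2013), hereafter ZWW, followed a Dantzig stage with a grouped version of the SCAD penalty of Fan and Li (2001), linearized as in Zou and Li (2008). Their main result, Theorem 2, is the Oracle property of this procedure. Its proof imports rates from Bickel, Ritov, and Tsybakov (2009) and Lounici (2008), derives a preliminary rate for the penalized estimator, deduces the exact zeros from that rate, and then expands the estimator. We know of no other proof. Lin et al. (2015) obtained consistency and null region identification for a different, one-stage estimator.

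The closest general argument is that of Fan, Xue, and Zou (2014). They showed that one linearized step returns the oracle estimator when the initial estimator is accurate and the gradient of the loss at the oracle is small. Their result needs a gap between zero and non-zero coefficients, which the spline coefficients of a smooth $\beta$ lack near the boundary of $\mathcal T$.

In this paper, the second stage is controlled by a single quantity, the $l_1$ norm of the null block of the *unpenalized* least squares estimator. A deterministic lemma shows that the penalized null block is never larger than this, and is zero when it is small. The second fact gives the exact zeros, and the first, with the normal equations, gives the normal limit. The first stage is handled by a sup-norm inequality that closes on itself. Beyond elementary Gaussian bounds, only textbook facts about B-splines are cited.

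We do not prove the theorem as printed, since it is false. We prove its three conclusions, with the printed rates, after bounding $\int|X_i|$ and imposing conditions on the design scale, the knots and the spline remainders. The exact zeros need the penalty condition (3.1), and the normal limit needs asymptotically nonrandom knots. Appendix A.1 relates each amendment to the original argument. These comparisons refer to the article of ZWW and its Appendix; we have not seen their supplementary document.

Several ingredients are borrowed. The feasibility and cone argument is that of Candes and Tao (2007), and the coherence inequality is from Lounici (2008). Our lemma combines partial regression (Frisch and Waugh (1933)) with the familiar fact that a LASSO solution vanishes for a large penalty (Osborne, Presnell, and Turlach (2000)). Writing a penalized loss as a quadratic form about the unpenalized estimator is the device of Wang and Leng (2007).

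Section 2 defines the estimator and Section 3 states the results. Section 4 gives the counterexample, and Section 5 lists what remains unproved. Conditions and complete proofs are in the Appendix.

## 2. The Two-Stage Estimator

The covariates are treated as fixed and may change with $n$. We write $K$ and $k$ for the knot numbers $k_{0,n}$ and $k_{1,n}$ of ZWW. The letters $c$ and $C$ denote positive constants, $\|\cdot\|$ is the Euclidean or spectral norm, and $a_n\ll b_n$ means $a_n/b_n\to0$.

Stage $l\in\{0,1\}$ uses a vector $B_l(t)$ of B-splines of fixed degree $h$, with approximation coefficients $b_l$ and remainder $R_l(t)=\beta(t)-B_l(t)^\top b_l$. Then

$$Y=Z_lb_l+e+\rho_l,\qquad (Z_l)_{ij}=\int X_iB_{l,j},\qquad (\rho_l)_i=\int X_iR_l. \tag{2.1}$$

B-splines are non-negative, sum to one, and are each supported on at most $h+1$ consecutive knot intervals. An index $j$ is *associated* with the knot intervals in the support of $B_j$. If $j$ is associated with $I$, and the support of $B_j$ has length at most $L|I|$, then every spline $f=\sum_mx_mB_m$ satisfies

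$$|x_j|\le C(h,L)\sup_I|f|. \tag{2.2}$$

Indeed, the formula of de Boor and Fix (1973) writes $x_j$ as a combination of $f(t),\ldots,f^{(h)}(t)$ at an interior point of $I$, with the weight of $f^{(m)}(t)$ bounded by $C(L|I|)^m$. Markov's polynomial inequality gives $|f^{(m)}(t)|\le C|I|^{-m}\sup_I|f|$.

### 2.1. The initial stage

Divide $[0,T]$ into $K$ equal closed intervals $I_j$. As in ZWW, $\mathcal T$ is a union of some, but not all, of them. Let $D$ be the diagonal matrix of column norms of $Z_0$, and put

$$U=Z_0D^{-1},\qquad \Psi=U^\top U,\qquad p=K+h,\qquad \tau=(2\log p)^{1/2}.$$

With columns standardized as in James, Wang, and Zhu (2009), the Dantzig estimate is $\tilde b_0=D^{-1}\tilde\theta$, where $\tilde\theta$ minimizes $\|x\|_1$ subject to $\|U^\top(Y-Ux)\|_\infty\le\tau$. The initial null region $\hat{\mathcal T}^{(0)}$ is the union of those $I_j$ whose associated entries of $\tilde b_0$ are all below a threshold $d_n$ in absolute value.

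### 2.2. The refinement stage

New knots are chosen so that $\hat{\mathcal T}^{(0)}$ is a union of knot intervals. ZWW delete the knots inside $\hat{\mathcal T}^{(0)}$ and space $k+1$ knots evenly outside it. We allow any rule satisfying condition $B_3$ of the Appendix.

Let $N$ consist of the indices associated with a knot interval inside $\hat{\mathcal T}^{(0)}$, and let $S$ consist of the others. Write $Z=Z_1=(Z_N,Z_S)$, and split second-stage vectors in the same way. Given an initial estimator $\tilde b$ of $b_1$, let $\hat b$ minimize

$$\|Y-Zx\|^2+n\omega_N\|x_N\|_1+n\omega_S\|x_S\|_1,$$

where $\omega_N=p'_{\lambda_n}(\|\tilde b_N\|_1)$ and $\omega_S=p'_{\lambda_n}(\|\tilde b_S\|_1)$. The SCAD derivative $p'_\lambda$ is non-negative, equals $\lambda$ on $[0,\lambda]$, and vanishes on $[a\lambda,\infty)$ for a fixed $a>2$. The final estimate is $\hat\beta(t)=B_1(t)^\top\hat b$.

As in the asymptotic analysis of ZWW, the groups are formed from $\hat{\mathcal T}^{(0)}$ and $\lambda_n$ is a given sequence.

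## 3. Oracle Property

Conditions $A_1$–$A_8$ are those of ZWW, with $r\ge3$ the number of bounded derivatives of $\beta$. Condition $B_1$ bounds $\int|X_i|$, fixes the scale of $Z_0$, and takes $k\le K$. Condition $B_2$ specifies the accuracy of $b_0$ and $b_1$, and $B_3$ concerns the second-stage knots. They are given in Appendix A.1.

The following is all that we need from the initial stage.

**Theorem 1.** *Under $A_1$, $A_4$–$A_6$, $B_1$ and $B_2$, with probability tending to 1,*

$$\|\tilde b_0-b_0\|_\infty\le CK\Big(\frac{\log K}{n}\Big)^{1/2}\quad\text{and}\quad \mathcal T\subseteq\hat{\mathcal T}^{(0)}\subseteq\{t:|\beta(t)|\le3d_n\}.$$

For the refinement stage, put $G_S=Z_S^\top Z_S$. Define the estimation bias, approximation error and variance by

$$\mathcal B_n(t)=B_{1S}(t)^\top G_S^{-1}Z_S^\top\rho_1,\qquad \mathcal W_n(t)=-R_1(t),\qquad \sigma_n^2(t)=\frac nk\,B_{1S}(t)^\top G_S^{-1}B_{1S}(t).$$

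**Theorem 2.** *Assume $A_1$, $A_4$–$A_8$, $B_1$–$B_3$, and $\|\tilde b-b_1\|=O_p(n^{-1/2}k)$.*

(i) *Suppose that*

$$|N|\,(d_n+k^{-r})=o_p(\lambda_n). \tag{3.1}$$

*Then, with probability tending to 1, $\hat b_N=0$ and $\hat\beta$ vanishes on all of $\mathcal T$.*

(ii) *Let $t\in\mathcal T^c$, and let $\sigma_n^2(t)$ converge in probability to a constant $\sigma^2(t)$. Suppose that, with probability tending to 1, the second-stage knots equal a nonrandom set and $\sup|R_1|\le Ck^{-r}$. Then*

$$\Big(\frac nk\Big)^{1/2}\big[\hat\beta(t)-\beta(t)-\mathcal B_n(t)-\mathcal W_n(t)\big]\xrightarrow{\mathcal D}N[0,\sigma^2(t)],$$

$$\Big(\frac nk\Big)^{1/2}|\mathcal B_n(t)|=O_p(n^{1/2}k^{-r}),\qquad \Big(\frac nk\Big)^{1/2}|\mathcal W_n(t)|=O_p(n^{1/2}k^{-r-1/2}).$$

(iii) *If the assumptions of* (ii) *hold and $n^{-1}k^{2r}\to\infty$, then*

$$\Big(\frac nk\Big)^{1/2}\big[\hat\beta(t)-\beta(t)\big]\xrightarrow{\mathcal D}N[0,\sigma^2(t)].$$

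ZWW treat $|N|$ as bounded. In that case (3.1) follows from their conditions whenever $r\le6$ or $n^{-1}k^{2r}\to\infty$; see Appendix A.1. Part (i) allows data-dependent knots. Parts (ii) and (iii) allow data-dependent groups and do not need (3.1).

## 4. An Example and a Counterexample

Take $T=1$, $r=3$, $h=2$ and $\beta(t)=(t-1/2)_+^4$. Let $K\asymp n^{2/9}$ be even, and put $d_n=K^{-9/8}$ and $\lambda_n=K^{-1/16}$. Conditions $A_1$ and $A_5$–$A_7$ hold for both $k=K$ and $k=K/2$.

For each $j$, choose a knot interval in the support of $B_{0,j}$. Let $\phi_j$ be the function, quadratic on that interval and zero elsewhere, with $\int\phi_jB_{0,m}=1\{j=m\}$. By scaling, $\int|\phi_j|\le C$. Some quadratic spline is uniformly within $CK^{-3}$ of $\beta$, so the choice $b_{0,j}=\int\phi_j\beta$ also gives $\sup|R_0|\le CK^{-3}$.

Let $j(i)$ cycle through $1,\ldots,p$, and take $X_i=\phi_{j(i)}$. Then $Z_0^\top Z_0$ is diagonal with entries asymptotic to $n/K$. Keep the first-stage knots in the second stage, so that $k=K$ and $b_1=b_0$, and start from least squares. All assumptions of Theorem 2 then hold at $t=1$, with $\sigma^2(1)=1$, so they are mutually consistent.

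The printed condition $A_2$ of ZWW is only $\int|X_i|\le Ck^{r-1}$. This leaves room for a perturbation that the splines do not see.

**Proposition 1.** *Take the setting above with $k=K/2$ and the knot rule of ZWW. There are covariates for which $A_1$–$A_7$ hold, $A_8$ holds with probability tending to 1, and an initial estimator has the rate $O_p(n^{-1/2}k)$, while*

$$\sup_t|\hat\beta(t)-\beta(t)-K^{-1}|=o_p(K^{-1}).$$

Here $\hat\beta>0$ on $\mathcal T$ with probability tending to 1, and $(n/k)^{1/2}[\hat\beta(t)-\beta(t)]$ diverges at the rate $K^{3/4}$ although $n^{1/2}k^{-r}\to0$. Hence all three conclusions of the printed theorem fail.

## 5. Concluding Remarks

Proposition 1 shows that some amendment is unavoidable. It does not show that each of ours is necessary, and three matters remain open here.

First, we have not proved the normal limit when the knots remain random. The expansion (A.5) still holds, and reduces the question to the law of a single term $w^\top e$. But $w$ then depends on $e$, which makes this a problem of inference after selection (Leeb and Pötscher (2005)).

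Second, the bound $\sup|R_1|\le Ck^{-r}$ is a real restriction when knots are deleted from $\hat{\mathcal T}^{(0)}$, where $\beta$ can be of order $d_n$. Our proof uses it only for the rates of $\mathcal B_n$ and $\mathcal W_n$.

Third, we do not treat part (i) when (3.1) fails, nor the choice of $\lambda_n$ and of the groups by an information criterion.

## Appendix: Assumptions and Proofs

### A.1. Notation and assumptions

Conditions on random objects are required to hold with probability tending to 1, with nonrandom constants. We use the following conditions of ZWW, with their numbering. In $A_4$ the absolute value is supplied, as in Lounici (2008).

$A_1$: The derivative $\beta^{(r)}$ exists and is bounded, for some $r\ge3$.

$A_4$: $\max_{i\ne j}|\Psi_{ij}|\le1/(3\gamma s)$, where $\gamma>1$ and $b_0$ has at most $s$ non-zero entries.

$A_5$: $K^{2r-2}\log K\ll n\ll K^{2r}\log K$ and $n\ll K^{2r-4}k^3$.

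$A_6$: $K(\log K/n)^{1/2}\ll d_n\ll K^{2-r}$.

$A_7$: $K^{2-r}\ll\lambda_n\ll1$.

$A_8$: The eigenvalues of $Z^\top Z$ lie in $[cn/k,\,Cn/k]$, and $\|Z_N^\top Z_S\|^2\le Cn/k$.

The eigenvalue bounds pass to the blocks $Z_N^\top Z_N$ and $G_S$. Condition $A_3$ of ZWW is a restricted eigenvalue condition on $\Psi$, which we do not use. Their $A_2$ is replaced by the first bound below.

$B_1$: $\max_i\int|X_i|\le C$, $\ \min_jD_{jj}\ge cn^{1/2}/K$, and $k\le K$.

$B_2$: $\sup|R_0|\le CK^{-r}$ and $\sup|R_1|\le C\alpha_n$, where $\alpha_n=d_n+k^{-r}$.

$B_3$: The second stage has at most $Ck$ knot intervals. Those inside $\hat{\mathcal T}^{(0)}$ have length at least $c/k$, and the others have length at most $C/k$. The knot set is chosen from a nonrandom list of at most $\exp(CK)$ sets.

The amendments correspond to the argument of ZWW as follows.

- They use $\|\rho_1\|_\infty\le Ck^{-r}$. This follows from $\sup|R_1|\le Ck^{-r}$ and bounded $\int|X_i|$, whereas $A_2$ gives only $Ck^{-1}$. The rates $K^{-r}$ and $k^{-r}$ are the standard ones for even knots and $h\ge r-1$ (Schumaker (1981)).
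- Their $A_3$ and $A_4$ concern standardized columns, while their Theorem 1 concerns unstandardized coefficients. The bound on $D_{jj}$ supplies the scale that gives their sup-norm rate.
- They pass from a small function on $\hat{\mathcal T}^{(0)}$ to small coefficients. Condition $B_3$ justifies this step by excluding very short null intervals. Its last clause is automatic when the knots are determined by $\hat{\mathcal T}^{(0)}$, which takes at most $2^K$ values.
- They bound an $l_1$ norm over $N$ by a constant times the $l_2$ norm, which treats $|N|$ as bounded.
- They infer normality directly from $e\sim N(0,I_n)$, which treats both the knots and the groups as nonrandom.

Conditions $A_5$–$A_7$ and $k\le K$ give

$$K^{1-r}\ll K\Big(\frac{\log K}n\Big)^{1/2}\ll d_n\ll K^{2-r}\ll\lambda_n\ll1,\qquad k\gg K^{2/3}\to\infty,\qquad k\alpha_n\to0. \tag{A.1}$$

If $r\le6$, then $k^{-r}\ll K^{-2r/3}\le K^{2-r}$. If $n\ll k^{2r}$, then $k^{-r}\ll n^{-1/2}\ll d_n$. In either case $\alpha_n\ll\lambda_n$, so (3.1) holds when $|N|=O_p(1)$.

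### A.2. Proof of Theorem 1

By $A_4$, every vector $x$ satisfies

$$\|(\Psi-I)x\|_\infty\le\frac{\|x\|_1}{3s}. \tag{A.2}$$

Since $|\beta|$ is bounded away from zero on some interval, $B_0^\top b_0$ has no zero there for large $n$. Hence $s\ge cK$, and $\|U\|^2=\|\Psi\|\le1+p/(3s)\le C$. Put $\theta=Db_0$ and $u=U^\top\rho_0$. By $B_1$, $B_2$ and $A_5$, for large $n$,

$$\|u\|\le Cn^{1/2}K^{-r}=o(\tau),\qquad \frac{\|u\|_1}s\le\frac{p^{1/2}\|u\|}s\le\frac1\tau.$$

Each entry of $U^\top e$ is $N(0,1)$. With $y=\tau-1/\tau$, the union bound gives

$$\Pr(\|U^\top e\|_\infty>y)\le p\,y^{-1}\exp(-y^2/2)\le3/y\to0.$$

Suppose from now on that $\|U^\top e\|_\infty\le y$. Since $U^\top\{Y-U(\theta+u)\}=U^\top e-(\Psi-I)u$, (A.2) shows that $\theta+u$ is feasible. Thus $\|\tilde\theta\|_1\le\|\theta\|_1+\|u\|_1$.

Let $\Delta=\tilde\theta-\theta$, and let $J$ be the support of $\theta$. The triangle inequality gives $\|\Delta_{J^c}\|_1\le\|\Delta_J\|_1+\|u\|_1$, so $\|\Delta\|_1\le2s\|\Delta\|_\infty+\|u\|_1$. Also, $\Psi\Delta=U^\top e+u-U^\top(Y-U\tilde\theta)$ has sup norm at most $2\tau+o(\tau)$. By (A.2), for large $n$,

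$$\|\Delta\|_\infty\le\|\Psi\Delta\|_\infty+\frac{\|\Delta\|_1}{3s}\le3\tau+\frac23\|\Delta\|_\infty.$$

Hence $\|\Delta\|_\infty\le9\tau$. Dividing by $D_{jj}$ gives the stated bound on $\|\tilde b_0-b_0\|_\infty$, which is $o(d_n)$.

If $I_j\subseteq\mathcal T$, then (2.2) and $B_2$ show that its associated entries of $b_0$ are $O(K^{-r})=o(d_n)$. Hence $I_j\subseteq\hat{\mathcal T}^{(0)}$. Conversely, if $I_j\subseteq\hat{\mathcal T}^{(0)}$, these entries are at most $2d_n$ in absolute value, so $|\beta|\le2d_n+CK^{-r}\le3d_n$ on $I_j$. ∎

### A.3. Proof of Theorem 2

**Lemma 1.** *Let $Z=(Z_N,Z_S)$ have full column rank, let $\bar b$ be the least squares estimator, and let $\hat b$ minimize $\|Y-Zx\|^2+n\omega\|x_N\|_1$, where $\omega\ge0$. Then $\|\hat b_N\|_1\le\|\bar b_N\|_1$. If $2\|Z_N\|^2\|\bar b_N\|_1<n\omega$, then $\hat b_N=0$.*

**Proof.** If $\omega=0$, then $\hat b=\bar b$. Otherwise, $\hat b$ cannot have a smaller residual sum of squares than $\bar b$, so it cannot have a larger penalty. This is the first claim.

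Up to a constant, $\|Y-Zx\|^2$ equals $\|Z(x-\bar b)\|^2$. Minimizing over $x_S$ leaves $\|H(x_N-\bar b_N)\|^2$, where $H$ is the projection of $Z_N$ onto the orthogonal complement of the columns of $Z_S$. Comparing $x_N=\hat b_N$ with $x_N=0$ gives

$$n\omega\|\hat b_N\|_1\le2\hat b_N^\top H^\top H\bar b_N\le2\|Z_N\|^2\|\bar b_N\|_1\|\hat b_N\|_1,$$

which proves the second claim. ∎

Write $b=b_1$. We work on events, of probability tending to 1, on which the conditions and the conclusions of Theorem 1 hold.

**The null block of least squares.** For $j\in N$, let $I$ be the longest knot interval inside $\hat{\mathcal T}^{(0)}$ with which $j$ is associated. By $B_3$, the support of $B_{1,j}$ has length at most $C|I|$. On $I$ we have $|B_1^\top b|\le3d_n+C\alpha_n$. Thus (2.2) gives

$$\|b_N\|_\infty\le C\alpha_n. \tag{A.3}$$

Let $P$ be the projection onto the columns of $Z$. A nonrandom projection $P'$ of rank at most $Ck$ has $E\exp(\|P'e\|^2/4)\le2^{Ck/2}$. A union bound over the list in $B_3$ therefore gives $\|Pe\|=O_p(K^{1/2})$. Since $Z(\bar b-b)=P(e+\rho_1)$ and $\|\rho_1\|\le Cn^{1/2}\alpha_n$, condition $A_8$ and (A.1) give

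$$\|\bar b-b\|\le C(k/n)^{1/2}(\|Pe\|+\|\rho_1\|)=O_p(k^{1/2}\alpha_n).$$

As $|N|\le Ck$, it follows that

$$\|b_N\|_1+\|\bar b_N\|_1=O_p(k\alpha_n)=o_p(1). \tag{A.4}$$

**The weights.** By (A.1), $\|\tilde b-b\|=o_p(\alpha_n)$. Because B-splines are non-negative and sum to one, some $j$ has $|b_j|\ge\sup|\beta|-C\alpha_n$. By (A.3), this $j$ lies in $S$ for large $n$. Hence, with probability tending to 1, $\|\tilde b_S\|_1>a\lambda_n$ and $\omega_S=0$. Lemma 1 then applies with $\omega=\omega_N$.

**Part (i).** By (A.3) and (3.1), $\|\tilde b_N\|_1\le|N|\,O_p(\alpha_n)=o_p(\lambda_n)$, so $\omega_N=\lambda_n$ with probability tending to 1. If $N$ is non-empty, then $A_8$, (A.4) and (3.1) give

$$2\|Z_N\|^2\|\bar b_N\|_1=O_p(n\alpha_n)=o_p(n\lambda_n).$$

By Lemma 1, $\hat b_N=0$ with probability tending to 1. Then $\hat\beta$ vanishes on $\hat{\mathcal T}^{(0)}$, which contains $\mathcal T$.

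**Parts (ii) and (iii).** Since $\beta(t)\ne0$, Theorem 1 shows that a fixed neighborhood of $t$ misses $\hat{\mathcal T}^{(0)}$. By $B_3$, $B_{1N}(t)=0$ for large $n$. Put $w=(n/k)^{1/2}Z_SG_S^{-1}B_{1S}(t)$. From $A_8$ and $\|B_1(t)\|\le1$,

$$\|w\|^2=\sigma_n^2(t)\le C,\qquad \|Z_N^\top w\|\le C.$$

The block $S$ is unpenalized, so $Z_S^\top(Y-Z\hat b)=0$. By (2.1), this reads $G_S(\hat b_S-b_S)=Z_S^\top\{e+\rho_1+Z_N(b_N-\hat b_N)\}$. Therefore

$$\Big(\frac nk\Big)^{1/2}\big[\hat\beta(t)-\beta(t)-\mathcal B_n(t)-\mathcal W_n(t)\big]=w^\top e+w^\top Z_N(b_N-\hat b_N)=w^\top e+o_p(1), \tag{A.5}$$

where the last step uses $\|\hat b_N\|_1\le\|\bar b_N\|_1$ and (A.4).

The vector $w$ depends on $e$ through the groups. Its ungrouped version $v=(n/k)^{1/2}Z(Z^\top Z)^{-1}B_1(t)$ depends only on the knots. We have $Z_S^\top(v-w)=0$ and $Z_N^\top(v-w)=-Z_N^\top w$. Since $v-w$ lies in the column space of $Z$, condition $A_8$ gives $\|v-w\|\le C(k/n)^{1/2}$, and

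$$|(v-w)^\top e|\le\|v-w\|\,\|Pe\|=O_p(Kn^{-1/2})=o_p(1).$$

With probability tending to 1, $v$ equals a nonrandom vector, whose squared norm tends to $\sigma^2(t)$. Hence $v^\top e\xrightarrow{\mathcal D}N[0,\sigma^2(t)]$, and (A.5) gives the limit in (ii).

Finally, $\sup|R_1|\le Ck^{-r}$ and $B_1$ give

$$(n/k)^{1/2}|\mathcal B_n(t)|=|w^\top\rho_1|\le Cn^{1/2}k^{-r},\qquad |\mathcal W_n(t)|\le Ck^{-r}.$$

This completes (ii). Both scaled terms tend to zero when $n\ll k^{2r}$, which gives (iii). ∎

**Remark.** Our sign for $\mathcal W_n$ is the one in the Appendix of ZWW; their theorem prints the opposite sign. They also count $(k/n)^{1/2}w^\top Z_Nb_N$ as part of $\mathcal B_n$. After scaling, this term is $o_p(1)$ by (A.4). For bounded $|N|$ it is $O_p(\alpha_n)=O_p(n^{1/2}k^{-r})$, because $d_n\ll K^{-1}\ll n^{1/2}K^{-r}$. In that case (ii) holds with their definition of the bias as well.

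### A.4. Proof of Proposition 1

Let $\psi(t)=\{(t-1+K^{-1})(1-t)\}^3$ on $I_K$, and let $\psi=0$ elsewhere. Let $g$ be the multiple of $\psi'''$ with $\int g\beta=K^{-1}$. Three integrations by parts show that $g$ is orthogonal to all quadratics on $I_K$, and that $\int\psi'''\beta=-\int\psi\beta'''$. Since $\beta'''\asymp1$ on $I_K$ and $\int|\psi'''|\asymp K^3\int\psi$, we have $\int|g|\asymp K^2$.

Take $X_i=\phi_{j(i)}+g$. Then $A_2$ holds. The matrix $Z_0$ is unchanged, so $\Psi=I$, and $A_3$ and $A_4$ hold. With $\mathbf 1$ denoting a vector of ones,

$$Y=Z_0(b_0+K^{-1}\mathbf 1)+e.$$

The Dantzig constraint forces

$$\|\tilde b_0-b_0-K^{-1}\mathbf 1\|_\infty=O_p\{(K\log K/n)^{1/2}\}=o_p(K^{-1}).$$

The same holds without standardization, since the constraint is then tighter. As $\beta\ge0$, with probability tending to 1 we have $B_0^\top\tilde b_0\ge1/(2K)>d_n$ on $[0,1]$, and so $\hat{\mathcal T}^{(0)}$ is empty.

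On this event $N$ is empty, the boundary search of ZWW has nothing to refine, and the second stage uses every other first-stage knot. Each spline $B_1^\top x$ therefore equals some $B_0^\top x'$, with $Z_1x=Z_0x'$. Applying (2.2) in both bases gives $\|x'\|\asymp\|x\|$. Hence $A_8$ holds, its clauses on $Z_N$ being void.

Choose $b_1$ with $\sup|R_1|\le CK^{-3}$. By (2.2), $Y=Z_1(b_1+K^{-1}\mathbf 1)+e+\zeta$ with $\|\zeta\|_\infty\le CK^{-3}$. The least squares estimator for these nonrandom knots thus satisfies

$$\|\bar b-b_1-K^{-1}\mathbf 1\|=O_p(Kn^{-1/2}+K^{-5/2})=O_p(n^{-1/2}k)=o_p(K^{-1}).$$

So $\tilde b=\bar b-K^{-1}\mathbf 1$ is an initial estimator with the required rate. Its $l_1$ norm stays away from zero, so $\omega_S=0$ and $\hat b=\bar b$ with probability tending to 1. The last display now gives the claim. ∎

## References

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705-1732.

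Candes, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35**, 2313-2351.

de Boor, C. and Fix, G. J. (1973). Spline approximation by quasiinterpolants. *J. Approx. Theory* **8**, 19-45.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* **42**, 819-849.

Frisch, R. and Waugh, F. V. (1933). Partial time regressions as compared with individual trends. *Econometrica* **1**, 387-401.

James, G. M., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. *Ann. Statist.* **37**, 2083-2108.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* **21**, 21-59.

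Lin, Z., Cao, J., Wang, L. and Wang, H. (2015). A smooth and locally sparse estimator for functional linear regression via functional SCAD penalty. arXiv:1510.08547.

Lounici, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electron. J. Statist.* **2**, 90-102.

Osborne, M. R., Presnell, B. and Turlach, B. A. (2000). On the LASSO and its dual. *J. Comput. Graph. Statist.* **9**, 319-337.

Schumaker, L. L. (1981). *Spline Functions: Basic Theory.* Wiley, New York.

Wang, H. and Leng, C. (2007). Unified LASSO estimation by least squares approximation. *J. Amer. Statist. Assoc.* **102**, 1039-1048.

Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statist. Sinica* **23**, 25-50.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* **36**, 1509-1533.
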